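# Policy Similarity Is Almost Lipschitz for Almost Every Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy similarity metric (PSM) compares two states through the optimal actions taken from them onward. Its use presumes that nearby states are behaviorally close, and that a policy with nearly optimal return yields nearly the correct metric. We ask whether these presumptions hold in continuous control with unstable dynamics. In the worst case, both require a precision exponential in the horizon. We prove that a small, time-independent random perturbation of the reward removes this obstruction. At a typical state of a smooth controllable system, an error $\eta$ in the state, or $\eta^2$ in the return, changes behavior by at most $\eta^{1-o(1)}$ in PSM. The overhead is quasi-polynomial in the horizon. No concavity, contraction or restriction on the Lyapunov exponents is assumed.

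## 1 Introduction

Agarwal et al. (2021) learn representations for reinforcement learning (RL) by pairing each state with its nearest neighbor under PSM. In continuous control they compute the metric from a learned policy, since the optimal one is unavailable. Unstable dynamics threaten both steps. For example, consider a system that doubles every error in its state. Two almost identical states separate long before discounting takes effect, and so do two almost equally good action sequences. With discount $0.99$, ten additional digits of precision may buy almost no additional similarity (Section 5).

Existing analyses do not resolve this difficulty. Lipschitz bounds for discounted sums require the closed loop to expand by less than $1/\gamma$ per step. Otherwise they give a Hölder exponent of order $1-\gamma$. Agarwal et al. bound the error caused by a suboptimal policy, but they measure its suboptimality by a version of PSM itself. This leaves open whether a good *return* suffices.

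We exploit the fact that PSM is defined by an *optimal* policy, which responds to the reward. Specifically, we add to an arbitrary reward a small random $C^2$ function of the state. We show that every nearly optimal trajectory starting near a typical state then stays close to the optimal one (Theorem 1). Consequently, PSM is almost Lipschitz within and across environments, and it can be computed from any policy with nearly optimal return (Corollary 1). The Hölder exponent improves from order $1-\gamma$ to $1-o(1)$. The precision needed for a fixed accuracy improves from $e^{-\Omega(H)}$ to $e^{-O(\log^2 H)}$, where $H=1/(1-\gamma)$.

## 2 Preliminaries

**Environments.** States lie in the torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, with flat distance $|x-y|$, and actions lie in $\mathbb R^m$. The discount is $\gamma\in[1/2,1)$. The dynamics and reward are
$$x_{t+1}=f(x_t)+Ba_t,\qquad R(x,a)=r(x)-\tfrac12|a|^2,$$
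where $f$ and $r$ are $C^2$ and $Df$ is everywhere invertible. We assume controllability: for some $\ell\ge1$, the matrix
$$\big[\,B,\ Df(z_1)B,\ \dots,\ Df(z_1)\cdots Df(z_{\ell-1})B\,\big]\tag{1}$$
has rank $n$ for all $z_1,\dots,z_{\ell-1}$. This covers full actuation, $B=I$. It also covers underactuated chaotic systems such as the kicked pendulum $f(\theta,v)=(\theta+v+c\sin2\pi\theta,\ v+c\sin2\pi\theta)$ with $B=(1,1)^\top$.

Let $V$ be the optimal value function and $\pi^*$ any deterministic optimal policy. The *regret* of a trajectory $(y_t,b_t)_{t\ge0}$ is $\Delta=V(y_0)-\sum_t\gamma^tR(y_t,b_t)$.

**Policy similarity.** For continuous actions, Agarwal et al. compare mean actions in $\ell_1$. If $(a_t)$ and $(b_t)$ are the optimal action sequences from $x$ and $y$, possibly in different environments, their metric is
$$d^*(x,y)=\sum_{t\ge0}\gamma^t\|a_t-b_t\|_1.$$
Let $\hat d$ be the metric computed from a possibly stochastic policy $\hat\pi$ with bounded mean action $\bar\pi$. They show that
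$$|d^*(x,y)-\hat d(x,y)|\le \mathrm{err}(x)+\mathrm{err}(y),\qquad \mathrm{err}(x)=\mathbb E\sum_t\gamma^t\|a_t-\bar\pi(Y_t)\|_1,\tag{2}$$
where $(Y_t)$ follows $\hat\pi$ from $x$. Here $\mathrm{err}(x)$ is their generalized PSM between $(x,\pi^*)$ and $(x,\hat\pi)$.

**Random rewards.** Fix a smooth $\varphi_0:\mathbb R^n\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^n$ and is supported in $(-1,1)^n$. The *bumps of level* $s\ge1$ are the $2^{sn}$ periodized functions $\varphi_0(2^sx-j)$, $j\in\{0,\dots,2^s-1\}^n$. At any point, at most $2^n$ of them are nonzero and at least one equals $1$. Given any $r_0\in C^2$ and $\sigma\in(0,1]$, set
$$r=r_0+\sigma\sum_{s\ge1}s^{-3}4^{-s}\sum_{\varphi\text{ of level }s}\omega_\varphi\,\varphi^2,\tag{3}$$
where the $\omega_\varphi$ are independent with density $\frac12e^{-|\omega|}$. The largest coefficient of level $s$ has $L^2$ norm $O(s)$. Hence the series converges in $C^2$ almost surely, and $\mathbb E\|r\|_{C^2}^2\le C$.

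Throughout, $C$ denotes constants depending only on $f,B,\ell,r_0,\varphi_0$. They never depend on $\gamma$ or $\sigma$.

## 3 Stability of the Policy Similarity Metric

No stability bound can hold at a state with two different optimal actions, so we consider a typical state.

**Theorem 1** (Stability of optimal behavior). *Let $r$ be given by (3), let $x$ be uniform on $\mathbb T^n$ and independent of $r$, and let $(x_t,a_t)$ be the optimal trajectory from $x$. Fix an integer $T\ge\max(H,1/\sigma)$. With probability at least $1-C/T^2$, every trajectory $(y_t,b_t)$, with its regret denoted by $\Delta$, satisfies*
$$\sum_{t\ge0}\gamma^t\big(|x_t-y_t|+|a_t-b_t|\big)\ \le\ e^{C\log^2T}\,\big(|x-y_0|+\sqrt\Delta+2^{-T}\big).$$

Proofs are in the Appendix. The square root cannot be improved: changing the first action by $\alpha$ and then acting optimally has regret $O(|\alpha|^2)$, by Lemma 2.

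For $\delta\in(0,1)$ and $\eta\in(0,1]$, write
$$Q(\eta)=\exp\Big(C\log^2\big(H+\tfrac1\sigma+\tfrac1\delta+\log\tfrac1\eta\big)\Big).$$

**Corollary 1.** *With probability at least $1-\delta$, the following hold for all $\eta\in(0,1]$.*

1. *Let a second environment have drift $f+B\kappa$ and state reward $r'$, where $\|\kappa\|_{C^1}\le\eta$ and $\|r'-r\|_{C^1}\le\eta$. Each of its states $y$ with $|x-y|\le\eta$ satisfies $d^*(x,y)\le\eta\,Q(\eta)$.*
2. *Every policy with $V(x)-V^{\hat\pi}(x)\le\eta^2$ satisfies $\mathrm{err}(x)\le\eta\,Q(\eta)$.*

Taking $\kappa=0$ and $r'=r$ gives $d^*(x,y)\le|x-y|^{1-o(1)}$ as $y\to x$, for almost every $x$ and almost every reward. Since $r_0$ is arbitrary, "almost every reward" has the sense of prevalence (Hunt et al., 1992).

Among $N$ uniform training states, one lies within $\eta$ of $x$ with probability at least $1-e^{-N\eta^n/C}$. The nearest-neighbor PSM therefore decays as $N^{-1/n+o(1)}$ at every horizon. The second statement turns (2) into a guarantee in terms of return.

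## 4 From Occupancy to Behavior

A reward on states sees a trajectory only through its discounted occupancy. Randomizing the reward therefore forces nearly optimal trajectories to have nearly the same occupancy at every spatial scale (Lemma 6). PSM, however, compares trajectories *at equal times*. Two obstacles separate these statements.

First, two trajectories may visit the same places in different orders. They can only do so by passing through an approximate cycle, and repeating this cycle forever is itself nearly optimal. Both trajectories must then remain near the cycle. If they separate further, the cycle must nearly cross itself, and it splits into two cycles, one at most half as long. Each split loses a polynomial factor, and there are logarithmically many splits.

Second, a late visit has exponentially small weight and can be hidden by an early visit to the same place. We erase the steps between the two visits. Erasing $k$ steps increases the error by a factor $\gamma^{-k}$. It also moves the final disagreement $k$ steps earlier, which increases its weight in PSM by $\gamma^{-k}$. These factors cancel, and this gives the exponent $1-o(1)$. Lemma 7 performs the splitting and the erasure together.

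## 5 The Doubling Task: A Case Study

Consider $x_{t+1}=2x_t+a_t$ on the circle. Theorem 1 applies to this task. The next result shows that it needs both the perturbation and the continuous actions.

**Proposition 1.**

1. *There is an analytic reward $r$, with $C^2$ norm bounded independently of $\gamma$, with the following property. For every $x$ and $\eta\in(0,1]$, some $y$ with $|x-y|\le\eta$ has $d^*(x,y)\ge\eta^{4/H}/C$. Moreover, some trajectory from $x$ with regret at most $\eta^2$ has $\sum_t\gamma^t|a_t-b_t|\ge\eta^{4/H}/C$.*
2. *Restrict the actions to $\{j/20:|j|\le10\}$. Suppose that $r\le1$ everywhere, $r\ge-1$ for $|x|\le\frac1{40}$, and $r\le-3H$ for $|x|\ge\frac1{10}$. Then $d^*(x,y)\ge|x-y|^{2/H}/20$ whenever $|x-y|\le\frac15$.*

In the first example, a small constant accuracy requires $\eta=e^{-\Omega(H)}$ at every state. In the second, the poor exponent persists on an open set of rewards.

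## 6 Related Work

PSM (Agarwal et al., 2021) adapts on-policy bisimulation (Castro, 2020). Lipschitz analyses of values and representations assume that $\gamma$ times a Lipschitz constant $L$ of the dynamics is below one (Rachelson & Lagoudakis, 2010; Gelada et al., 2019). Beyond that regime, the Hölder exponent $\log(1/\gamma)/\log L$ appears (Wang et al., 2023; Harder & Peitz, 2024). For optimal paths, Montrucchio (1994) and Montrucchio & Sorger (1996) limit chaos in terms of the discount, assuming strong concavity. Sensitivity bounds for nonconvex problems, such as those of Shin et al. (2022), assume a uniform second-order condition. Theorem 1 assumes none of these, and it applies to all competing trajectories.

Several ingredients come from other fields. Lemmas 2–4 are quantitative forms of the semiconvexity argument behind the graph theorem of Mather (1991). Lemma 6 is an isolation lemma (Mulmuley et al., 1987), proved by shifting Laplace noise as in Kalai & Vempala (2005). Related uses of generic or random costs appear in Mañé (1996) and, for finite games, Loff & Skomra (2024). E et al. (2000) prove hyperbolicity of minimizers under forcing that is random *in time*, which avoids both obstacles of Section 4.

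Repeated halving of an approximate cycle is taken from ergodic optimization. Huang et al. (2019) use it to extend the theorem of Contreras (2016) on generic periodic optimizers. Lemma 7 combines it with discount-weighted erasure.

## 7 Conclusion

For almost every reward, PSM is almost Lipschitz at typical states and is determined by nearly optimal policies, even when the dynamics are chaotic. We do not know whether the factor $e^{C\log^2T}$ can be made polynomial. The proof uses deterministic dynamics and a perturbation that is barely $C^2$. Stochastic dynamics and smoother perturbations remain open.

# Appendix

## A Proofs

We use the following notation.

- $T\ge\max(H,1/\sigma)\ge2$ is fixed, and $\alpha\lesssim\beta$ means $\alpha\le T^C\beta$. Note that $\gamma^t\le4^{-T}$ for $t\ge2T^2$.
- $F(y)=f(y)+B\pi^*(y)$ is the optimal closed loop. It may be discontinuous.
- $g(y,b)=V(y)-R(y,b)-\gamma V(f(y)+Bb)\ge0$ is the *gap*. A trajectory with gaps $g_t$ has regret $\sum_t\gamma^tg_t$.
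- $D_v(y)=V(y+v)+V(y-v)-2V(y)$.
- For a bump $\varphi$ and a sequence of states $z$, $\|\varphi(z)\|^2=\sum_t\gamma^t\varphi(z_t)^2\le H$.

Except in Lemma 6, we assume $\|r\|_{C^2}\le T$. This fails with probability at most $C/T^2$. Under this assumption, $|V|\le H\|r\|_\infty\lesssim1$ and $|b|^2\lesssim1+g(y,b)$.

### A.1 Consequences of controllability

**Lemma 1** (Steering). *There is $\eta_0\ge1/C$ with the following property. Every $\ell$-step trajectory from $y$ to $y'$ extends to a $C^2$ family of trajectories from $y+u$ to $y'+v$, for $|u|,|v|\le\eta_0$. Their states and actions have first and second derivatives bounded by $C$. If the original gaps are at most $1$, the $\ell$-step return $W(u,v)$ has first and second derivatives $\lesssim1$.*

*Proof.* Actions enter additively. So the endpoint, as a function of the initial state and the actions, has uniformly bounded first and second derivatives. Its derivative in the actions is a matrix of the form (1), whose $n$-th singular value is at least $1/C$ by compactness. Restrict the action increments to the row space of this matrix and apply the implicit function theorem. The last claim follows because the actions are $\lesssim1$. ∎

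**Lemma 2** (Semiconvexity). *There is $K_0=T^C$ such that every $y$ has a vector $p$, with $|p|\lesssim1$, satisfying*
$$V(y+u)\ge V(y)+\langle p,u\rangle-K_0|u|^2\qquad\text{for all }u\in\mathbb R^n.\tag{A.1}$$
*Moreover, for $|v|\le\eta_0$, some $\ell$-step trajectory from $y$ to $F^\ell(y)+v$ stays within $C|v|$ of the optimal one and has gaps $\lesssim|v|^2$.*

*Proof.* Apply Lemma 1 to the optimal trajectory from $y$. Then $V(y+u)\ge W(u,0)+\gamma^\ell V(F^\ell y)$, with equality at $u=0$. This gives (A.1) for $|u|\le\eta_0$. Boundedness of $V$ gives it for larger $u$.

The discounted sum of the gaps on the way to $F^\ell(y)+v$ is
$$V(y)-W(0,v)-\gamma^\ell V(F^\ell y+v).$$
It vanishes at $v=0$. By (A.1) it is at most $\langle q,v\rangle+T^C|v|^2$ for some vector $q$. It is also nonnegative, so $q=0$. ∎

In particular, $V$ is $T^C$-Lipschitz and $V+K_0|\cdot|^2$ is convex on $\mathbb R^n$.

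**Lemma 3** (Good trajectories avoid kinks). *For all $x$ outside a set of measure $C/T^2$, the following holds. For any trajectory, put $\eta=|x-y_0|+\sqrt\Delta+2^{-T}$. Then, for all $t$ and $v$,*
$$D_v(y_t)\lesssim|v|^2+\gamma^{-t}\eta^2,\qquad D_v(x_t)\lesssim|v|^2+4^{-T}.$$

*Proof.* Let $e_i$ be a coordinate vector and $h\in\{1,\frac12,\dots,2^{-T}\}$. The quantity $D_{he_i}(x)+2K_0h^2$ is nonnegative by (A.1), and its mean over $x$ is $2K_0h^2$. By Markov's inequality, outside a set of measure $C/T^2$ it is at most $2K_0T^3h^2$ for all $i$ and $h$.

Fix such an $x$. The function $v\mapsto V(x+v)-V(x)-\langle p,v\rangle+K_0|v|^2$ is convex and nonnegative. It is $\lesssim h^2$ at the points $\pm he_i$, hence on their convex hull. Using boundedness of $V$ for large $v$, we get
$$|V(x+v)-V(x)-\langle p,v\rangle|\lesssim|v|^2+4^{-T}\qquad\text{for all }v.$$
Applying this at $y_0-x$ and $y_0-x\pm v$ gives
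$$D_v(y_0)\lesssim|v|^2+|x-y_0|^2+4^{-T}.\tag{A.2}$$

Since $D_v\lesssim1$, it remains to treat $|v|\le1/C$. As $f$ is a local diffeomorphism, there are $u_\pm$ with
$$f(y_t+u_\pm)=f(y_t)\pm v,\qquad |u_\pm|\le C|v|,\qquad |u_++u_-|\le C|v|^2.$$
Add the two Bellman inequalities $V(y_t+u_\pm)\ge R(y_t+u_\pm,b_t)+\gamma V(y_{t+1}\pm v)$. Since $V$ is Lipschitz and $r$ is $C^2$,
$$\gamma D_v(y_{t+1})\le D_{u_+}(y_t)+2g_t+T^C|v|^2.\tag{A.3}$$

For $t\ge\ell$, apply Lemma 1 to the preceding $\ell$ steps. Adding the two inequalities $V(y_{t-\ell})\ge W(0,\pm v)+\gamma^\ell V(y_t\pm v)$ gives
$$D_v(y_t)\lesssim|v|^2+g_{t-\ell}+\dots+g_{t-1}.\tag{A.4}$$
If one of these gaps exceeds $1$, (A.4) is trivial.

Now use (A.2) and (A.3) for $t<\ell$, and (A.4) for $t\ge\ell$. We have $g_t\le\gamma^{-t}\Delta$, and all gaps vanish along $(x_t)$. ∎

From now on, $x$ is as in Lemma 3. Fix $L=T^C$ exceeding the implied constants of that lemma, and define $\rho\ge0$ by
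$$\rho(y)^2=\sup_v\big(D_v(y)-L|v|^2\big).$$
Then
$$\rho\lesssim1,\qquad \rho(y_t)\lesssim\gamma^{-t/2}\eta,\qquad\rho(x_t)\lesssim2^{-T}.\tag{A.5}$$

**Lemma 4** (Approximate Lipschitz property). *For all state-action pairs $(y,a)$ and $(z,b)$,*
$$|a-b|\lesssim|y-z|+\rho(y)+\sqrt{g(y,a)}+\sqrt{g(z,b)}.$$
*In particular, $|F(y)-F(z)|\lesssim|y-z|+\rho(y)$.*

*Proof.* Call the two gaps $g$ and $\tilde g$. Let $p'$ be the vector in (A.1) at $f(y)+Ba$, and put $p=\nabla r(y)+\gamma Df(y)^\top p'$. The Bellman inequality at $(y+u,a+\alpha)$, Taylor's formula and (A.1) give, for all $u$ and $\alpha$,
$$V(y+u)\ge V(y)-g+\langle p,u\rangle+\langle\gamma B^\top p'-a,\alpha\rangle-T^C(|u|^2+|\alpha|^2).\tag{A.6}$$
Take $u=0$ and optimize over $\alpha$. This gives $|a-\Psi(y,p)|\lesssim\sqrt g$, where
$$\Psi(y,p)=B^\top Df(y)^{-\top}\big(p-\nabla r(y)\big).$$
The same statements hold for $(z,b)$, with a vector $\tilde p$.

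Now take $\alpha=0$. The definition of $\rho$ and (A.6) at $-u$ give
$$V(y+u)\le V(y)+\langle p,u\rangle+g+\rho(y)^2+T^C|u|^2.$$
Let $h=z-y$, using the shortest lift. Applying (A.6) at $z$ and then at $y$ gives, for every vector $e$,
$$V(y+h+e)\ge V(y)-g-\tilde g+\langle p,h\rangle+\langle\tilde p,e\rangle-T^C(|h|^2+|e|^2).$$
Comparing the two bounds at $u=h+e$ yields
$$\langle\tilde p-p,e\rangle\le2g+\tilde g+\rho(y)^2+T^C(|h|^2+|e|^2).$$
Optimizing over $e$ gives $|\tilde p-p|\lesssim|h|+\rho(y)+\sqrt g+\sqrt{\tilde g}$. Finally, $|p|,|\tilde p|\lesssim1$, and $\Psi$ is $T^C$-Lipschitz on that range. ∎

Call a sequence $z=(z_t)_{t\ge0}$ a **$c$-chain** if $z_0=x$ and, for all $t$,
$$\rho(z_t)\le c\gamma^{-t/2},\qquad|z_{t+1}-F(z_t)|\le c\gamma^{-t/2}.$$
We call $|z_{t+1}-F(z_t)|$ the *jump* at time $t$.

**Lemma 5** (Chains are nearly optimal). *Let $z$ be a $c$-chain with $c\ge2^{-T}$. Some trajectory $y$ from $x$ has regret $\lesssim c^2$ and satisfies $\sum_t\gamma^t|y_t-z_t|^2\lesssim c^2$.*

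*Proof.* Let $J_t$ be the sum of the jumps and of the values $\rho(z_i)$ over the times $t,\dots,t+\ell-1$. Then $\gamma^tJ_t^2\lesssim\min(c^2,\gamma^t)$. Splitting the sum at $t=2T^2$ gives $\sum_t\gamma^tJ_t^2\lesssim c^2$. By Lemma 4 and induction on $i$,
$$|F^i(z_t)-z_{t+i}|\lesssim J_t\qquad(0\le i\le\ell).$$

For $t=0,\ell,2\ell,\dots$, steer from $z_t$ to $z_{t+\ell}$ by Lemma 2, as long as $|F^\ell(z_t)-z_{t+\ell}|\le\eta_0$. Each block contributes $\lesssim\gamma^tJ_t^2$ to both quantities in the statement.

If the condition first fails at time $t$, then $1\lesssim J_t$, and we follow $\pi^*$ from there. This adds no regret, and it adds at most $nH\gamma^t\lesssim\gamma^tJ_t^2$ to the squared distance. ∎

### A.2 Random rewards determine the occupancy

**Lemma 6** (Isolation). *Fix any $x$. With probability at least $1-C/T^2$ over $r$, the following holds for every $\Delta\ge0$. For any two trajectories $y,y'$ from $x$ with regret at most $\Delta$, and any bump $\varphi$ of level $s\le T$,*
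$$\big|\,\|\varphi(y)\|-\|\varphi(y')\|\,\big|\lesssim2^s\sqrt\Delta+2^{-T}.$$

*Proof.* Put $b_s=\sigma s^{-3}4^{-s}$, $\zeta=4^{-T}$ and $\nu(y)=\|\varphi(y)\|^2$. The return of $y$ is affine in $\omega_\varphi$ with slope $b_s\nu(y)$. So $V(x)$ is convex in $\omega_\varphi$. Write its right derivative as $b_s\nu_\varphi$. Then $\nu_\varphi\in[0,H]$ is nondecreasing in $\omega_\varphi$. Almost surely the two-sided derivative exists, and $\nu_\varphi$ equals the value of $\nu$ on the optimal trajectory.

Let $h_\varphi=\log(1+\nu_\varphi/\zeta)$. Since $\log(1+\cdot)$ is subadditive, almost surely
$$\sum_{\varphi\text{ of level }s}h_\varphi\le2^n\sum_t\log(1+\gamma^t/\zeta)\le CT^3.$$

For $\theta\in(0,1]$, let superscripts $\pm$ indicate that $\omega_\varphi$ is replaced by $\omega_\varphi\pm\theta$. This shift changes the density by a factor in $[e^{-\theta},e^\theta]$. Hence
$$\mathbb E[h_\varphi^+-h_\varphi^-]\le3\theta\,\mathbb E h_\varphi.$$
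The differences are nonnegative. Apply Markov's inequality to their sum over one level. Then take a union bound over $s\le T$ and $\theta\in\{1,\frac12,\dots,2^{-12T}\}$. With probability at least $1-C/T^2$, all these $\varphi$ and $\theta$ satisfy
$$\nu_\varphi^++\zeta\le e^{T^7\theta}(\nu_\varphi^-+\zeta).\tag{A.7}$$

Work on this event. A trajectory $y$ with regret at most $\Delta$ shows that $V^\pm(x)\ge V(x)-\Delta\pm\theta b_s\nu(y)$. By convexity,
$$\nu_\varphi^--\frac{\Delta}{\theta b_s}\le\nu(y)\le\nu_\varphi^++\frac{\Delta}{\theta b_s}.\tag{A.8}$$

Order the two trajectories so that $G=\nu(y)-\nu(y')\ge0$, and put $M=\nu(y)$. If $G\le\zeta$, the square roots differ by at most $2^{-T}$.

Otherwise $\nu(y')+\zeta\le M$. Choose a dyadic $\theta$ with
$$\frac{G}{8T^7M}<\theta\le\frac{G}{4T^7M}.$$
It lies in the permitted range because $\zeta<G\le M\le T$. By (A.7) and (A.8),
$$G\le2T^7\theta M+\frac{4\Delta}{\theta b_s}\le\frac G2+\frac{32T^7M\Delta}{Gb_s}.$$
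Therefore
$$\sqrt{\nu(y)}-\sqrt{\nu(y')}\le G/\sqrt M\le8\sqrt{T^7\Delta/b_s}\lesssim2^s\sqrt\Delta.\qquad∎$$

From now on, assume also the event of Lemma 6. A bump of level $s$ is $C2^s$-Lipschitz. Lemmas 4–6 and the triangle inequality in $\ell_2$ therefore give a number $K=T^C\ge1$ with the following two properties. For all states $y,z$,
$$|F(y)-F(z)|\le K\big(|y-z|+\rho(y)\big).\tag{A.9}$$
For all $c\ge2^{-T}$, all $c$-chains $z,w$, and all bumps $\varphi$ of any level $s$,
$$\big|\,\|\varphi(z)\|-\|\varphi(w)\|\,\big|\le K2^sc.\tag{A.10}$$
For $s>T$, (A.10) is trivial, since $2^sc\ge1$ and both norms are at most $\sqrt H$.

### A.3 Splitting cycles and erasing loops

**Lemma 7.** *Suppose that $c_0\ge2^{-T}$ and $\rho(x_t)\le c_0$ for all $t$. Then every $c_0$-chain $y$ satisfies*
$$\gamma^N|y_N-x_N|\le e^{C\log^2T}c_0\qquad\text{for all }N.$$

*Proof.* A *configuration* consists of a number $c\ge c_0$, times $t$ and $N$, and three $c$-chains $z,z',w$ such that:

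- the three chains agree at times $0,\dots,t$;
- for every $j>t$, we have $\rho(w_j)\le c_0$ and $|w_{j+1}-F(w_j)|\le c\gamma^{-t/2}$.

We call $(w_j)_{j>t}$ its *tail* and $q=\gamma^N|z_N-z'_N|/c$ its *quality*. The initial configuration has $c=c_0$, $t=0$, $z=w=(x_j)$ and $z'=y$. Put $P=48\sqrt{2nH}\,K$.

**Claim.** *Given a configuration of quality $q>P$, there is one of quality $q/(8K(P+1))$ whose tail is periodic. Its period can be taken at most $3T^2$. If the original tail has period $p$, the new period can be taken at most $p/2$.*

Periods are positive integers, so the claim can be applied at most $1+\log_2(3T^2)$ times in succession. The initial quality is then at most
$$P\,\big(8K(P+1)\big)^{1+\log_2(3T^2)}\le e^{C\log^2T},$$
which proves the lemma.

To prove the claim, define for each time $u$
$$e_u=|z_u-z'_u|,\qquad\tau_u=\min\{j:|z_j-z_u|\le2e_u\}\le u,\qquad\lambda_u=\gamma^{\,u-\tau_u/2}e_u.$$
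We have $\lambda_u=0$ for $u\le t$, and $\lambda_N\ge qc>Pc$. Let $u\in(t,N]$ be the first time with $\lambda_u>Pc$. Since $\lambda_u\le\sqrt n\,\gamma^{u/2}$ and $c\ge2^{-T}$, we have $u<2T^2$.

*Step 1: the tail passes near both $z_u$ and $z'_u$.* Let $\xi$ be either point. Take the least $s\ge1$ with $2\sqrt n\,2^{-s}\le e_u/3$. Since $e_u\le\sqrt n/2$, minimality gives $2^s\le12\sqrt n/e_u$.

Choose a bump $\varphi$ of level $s$ with $\varphi(\xi)=1$. Its support lies within $e_u/3$ of $\xi$, and hence within $2e_u$ of $z_u$. By the definition of $\tau_u$, the common prefix contributes
$$A=\sum_{j\le t}\gamma^j\varphi(z_j)^2\le H\gamma^{\tau_u}.$$

Suppose that $\varphi(w_j)=0$ whenever $t<j\le u+H\log(2H)$. Then $\|\varphi(w)\|^2\le A+\gamma^u/2$. The chain that is at $\xi$ at time $u$ has squared norm at least $A+\gamma^u$. By (A.10),
$$\frac{\gamma^{\,u-\tau_u/2}}{4\sqrt{2H}}\le\frac{\gamma^u/2}{2\sqrt{A+\gamma^u}}\le K2^sc\le\frac{12\sqrt n\,Kc}{e_u}.$$
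This says $\lambda_u\le Pc$, a contradiction.

So there are indices $i,i'\in(t,3T^2]$ with $|w_i-z_u|\le e_u/3$ and $|w_{i'}-z'_u|\le e_u/3$. These two points are distinct. They lie within $2e_u$ of each other and of $z_u$.

Exchanging names if necessary, assume $i<i'$. If the tail has period $p$, then $i\not\equiv i'\pmod p$. After shifting by multiples of $p$, and possibly exchanging names again, we may then assume $t<i<i'\le i+p/2$.

*Step 2: the new configuration.* Put $\tau=\tau_{u-1}$ and $k=u-1-\tau\ge0$. Define three sequences that begin with $z_0,\dots,z_\tau$ and continue, respectively, with

- $z_u,z_{u+1},\dots$;
- $z'_u,z'_{u+1},\dots$;
- the block $w_i,\dots,w_{i'-1}$, repeated forever.

Let $\beta=e_{u-1}+c\gamma^{-(u-1)/2}$. Since $\lambda_{u-1}\le Pc$,
$$\gamma^{\tau/2}\beta\le Pc\gamma^{-k}+c\gamma^{-k/2}\le(P+1)c\gamma^{-k}.\tag{A.11}$$
Apply (A.9) at $z_{u-1}$, recalling that $|z_\tau-z_{u-1}|\le2e_{u-1}$. This gives
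$$e_u\le3K\beta,\qquad|z_u-F(z_\tau)|\le2K\beta.$$

The three new jumps at time $\tau$ are thus at most $2K\beta+2e_u\le8K\beta$. Every jump in the repeated block, including the closing one, is at most $2e_u+c\gamma^{-t/2}\le8K\beta$, because $t\le u-1$.

Set $\hat c=8K(P+1)c\gamma^{-k}$. By (A.11), all these jumps are at most $\hat c\gamma^{-\tau/2}$. The retained parts of $z$ and $z'$ have moved $k$ steps earlier, so they satisfy the chain bounds with constant $c\gamma^{-k/2}\le\hat c$. The points of the block have $\rho\le c_0$.

We have obtained a configuration with parameters $\hat c$, $\tau$ and $N-k$, whose tail has period $i'-i$. Its quality is
$$\frac{\gamma^{N-k}e_N}{\hat c}=\frac{q}{8K(P+1)}.\qquad∎$$

### A.4 Proof of Theorem 1

The bound $\|r\|_{C^2}\le T$ and the events of Lemmas 3 and 6 hold together with probability at least $1-C/T^2$. Work on their intersection.

Let $(y_t,b_t)$ have finite regret $\Delta$, and put $\eta=|x-y_0|+\sqrt\Delta+2^{-T}$. By Lemma 4 and (A.5),
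$$|y_{t+1}-F(y_t)|\lesssim\rho(y_t)+\sqrt{g_t}\lesssim\gamma^{-t/2}\eta,\qquad|F(y_0)-F(x)|\lesssim\eta.$$
Hence $(x,y_1,y_2,\dots)$ is a $c_0$-chain for some $c_0\lesssim\eta$ that meets the hypotheses of Lemma 7. That lemma gives $\gamma^t|x_t-y_t|\le e^{C\log^2T}\eta$ for all $t$.

Sum this over $t<2T^2$. The remaining terms total at most $\sqrt n\,H4^{-T}\lesssim\eta$. This proves the bound for the states.

For the actions, Lemma 4 and (A.5) give
$$|a_t-b_t|\lesssim|x_t-y_t|+2^{-T}+\sqrt{g_t}.$$
Finally, $\sum_t\gamma^t\sqrt{g_t}\le\sqrt{H\Delta}$ by the Cauchy–Schwarz inequality. ∎

## B Proof of Corollary 1

Take a union bound over the integers $T\ge T_0=\lceil\max(H,1/\sigma,C/\delta)\rceil$. With probability at least $1-\delta$, the event of Section A.4 holds for all of them. Given $\eta$, choose $T=T_0+\lceil\log_2(1/\eta)\rceil$, and let $Q_T=e^{C\log^2T}$ be the factor in Theorem 1.

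*Part 1.* An action $a$ in the second environment has the same effect as $b=a+\kappa(y)$ in the first. Its reward is $R(y,b)+E(y,b)$, where
$$E(y,b)=r'(y)-r(y)+\langle b,\kappa(y)\rangle-\tfrac12|\kappa(y)|^2.$$
Let $(y_t,b_t)$ be the optimal trajectory of the second environment from $y$, written in these coordinates. Let $\Delta<\infty$ be its regret in the first environment, and let $(\tilde y_t,\tilde b_t)$ be the optimal trajectory of the first environment from $y$.

Optimality in the second environment and $|\tilde b_t|\lesssim1$ give
$$\Delta\le\sum_t\gamma^t\big(E(y_t,b_t)-E(\tilde y_t,\tilde b_t)\big)\lesssim\eta\sum_t\gamma^t\big(|y_t-\tilde y_t|+|b_t-\tilde b_t|\big).$$
Compare both trajectories with $(x_t,a_t)$ using Theorem 1. This yields $\Delta\lesssim\eta Q_T(\eta+\sqrt\Delta)$, so $\sqrt\Delta\lesssim Q_T\eta$. A further application of Theorem 1, together with $|\kappa|\le\eta$, gives $d^*(x,y)\lesssim Q_T^2\eta$. This is at most $\eta Q(\eta)$ after enlarging $C$.

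*Part 2.* The regret of a trajectory of $\hat\pi$ from $x$ is nonnegative and has mean at most $\eta^2$. Hence $\mathbb E\sqrt\Delta\le\eta$. Take expectations in Theorem 1. By Jensen's inequality, replacing each sampled action by its conditional mean can only decrease the expected distance to $a_t$. ∎

## C Proof of Proposition 1

We use $\gamma\ge4^{-1/H}$, which holds for $\gamma\ge1/2$.

*Part 1.* Let $V(x)=\cos(2\pi x)/200$, so that $|V''|\le1/5$. Define
$$r(x)=V(x)-\max_a\big(-\tfrac12a^2+\gamma V(2x+a)\big).$$
The maximized function has second derivative in $[-6/5,-4/5]$. So $r$ is analytic, with $C^2$ norm bounded uniformly in $\gamma$. The bounded function $V$ solves the Bellman equation and is therefore the optimal value.

The optimal action is $\pi^*(x)=\gamma V'(F(x))$, and
$$F'=\frac{2}{1-\gamma V''\circ F}\ge\frac32.$$
For $t=\lceil\log(1/\eta)/\log(3/2)\rceil$, the map $F^t$ sends the arc of radius $\eta$ about $x$ onto the circle. The policy takes both values $\pm\gamma\max V'$. Hence some $y$ in this arc satisfies
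$$d^*(x,y)\ge\gamma^{t+1}\max V'\ge\eta^{4/H}/C.$$

For the second assertion, apply the first at $F(x)$. Move from $x$ to the resulting point, with gap at most $\frac35\eta^2$, and act optimally afterwards.

*Part 2.* From any state, some action of cost at most $1/8$ reaches the arc $|x|\le\frac1{40}$. Thus $V\ge-9H/8$ on that arc, while $V\le-2H$ for $|x|\ge\frac1{10}$. Since $\gamma H\ge1$, every optimal trajectory has $|x_t|<\frac1{10}$ for all $t\ge1$.

For $0<|x-y|\le\frac15$, choose $t\ge1$ with $2^t|x-y|\in(\frac15,\frac25]$. If the first $t$ optimal actions from $x$ and $y$ agreed, then $|x_t-y_t|>\frac15$, which is impossible. Hence
$$d^*(x,y)\ge\gamma^t/20\ge|x-y|^{2/H}/20.\qquad∎$$
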